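\documentclass[11pt]{article}
\usepackage[scale=0.85]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\title{Controlled Continuous Time Random Walks with Inner Motion\\ and Nonlinear Bochner Subordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider controlled continuous time random walks (CTRWs) which keep moving, and can be steered, while they wait for a jump. The waiting times have tail index $\beta\in(0,1)$ and a positive continuous hazard rate asymptotic to $\beta/a$ at large ages $a$. The inner motion is described by an $m$-accretive operator $A$. We prove that the scaled optimal pay-offs converge to a solution of $(\partial_t+A)^\beta S=LS$, where the fractional power is nonlinear. This is shown for Lipschitz jump generators $L$ when $A$ admits a dense set of test functions, and for stable jumps when the inner motion is a diffusion with bounded Lipschitz data.

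The same scaling defines a subordinated semigroup for every $m$-accretive operator with $0\in A0$, in every Banach space. It has a phase transition at $\beta=1/2$. For Pareto waiting times and data in $D(A)$, the worst error after $n$ waits is of order $n^{-\min(1/2,1-\beta)}$, up to a logarithm at $\beta=1/2$. Yosida's $O(1/t)$ regularizing effect holds for all such operators if $\beta<1/2$, and fails for some if $\beta>1/2$.
\end{abstract}

\section{Introduction}

\subsection{Plan}

Kolokoltsov and Veretennikova \cite{KV} obtained fractional Hamilton Jacobi Bellman (HJB) equations from the dynamic programming (DP) equations of controlled CTRWs. They assumed that the scaled pay-offs have a smooth limit, and left the convergence open. In their most general model the particle follows an arbitrary controlled Feller process between jumps, called the inner motion. We take up this model. The Bellman operator of the inner motion turns out to appear \emph{under} the fractional power. So one needs fractional powers of nonlinear operators in the supremum norm, where Hilbert space methods do not apply.

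Sections 2 and 3 set up the model and reduce the comparison of pay-offs to the coupling of renewal processes. Section 4 constructs the coupling. Under condition (W) on the waiting times we then prove the following.

\begin{itemize}
\item Section 5: the pay-offs converge. Theorem \ref{hjb} covers any inner motion satisfying condition (C), with a Lipschitz jump generator. Theorem \ref{stable} covers Lipschitz diffusions with controlled $\alpha$-stable jumps, $\alpha\in(0,2]$.
\item Section 6: every $m$-accretive $A$ with $0\in A0$ has a subordinated semigroup $\cT_t$, which equals $e^{-tA^\beta}$ for linear $A$. For Pareto waiting times we give a rate of convergence (Theorem \ref{sub}).
\item Section 7: the orbits of $\cT_t$ are locally Lipschitz for $t>0$ if $\beta<1/2$, and locally H\"older if $\beta\ge1/2$ (Theorem \ref{smooth}).
\item Section 8: the rate is optimal, up to a logarithm at $\beta=1/2$, and the Lipschitz property fails for $\beta>1/2$ (Theorem \ref{sharp}). The examples are built from zero-sum games.
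\end{itemize}

\subsection{Notation}

\begin{itemize}
\item $X$ is a real Banach space and $A\subset X\times X$ is an operator, possibly nonlinear and multivalued
\item $J_\mu=(I+\mu A)^{-1}$, and $|Af|=\inf\{\|y\|:y\in Af\}$ for $f\in D(A)$
\item $BUC(\mathbb R^d)$ is the space of bounded uniformly continuous functions with the supremum norm
\item $D_t$ is the stable subordinator with $\E e^{-\lambda D_t}=e^{-t\lambda^\beta}$, where $\beta\in(0,1)$ is fixed
\item $w_n=n^{\max(1/2,\beta)}$ if $\beta\ne1/2$, and $w_n=\sqrt{n\log(n+1)}$ if $\beta=1/2$
\item $c$ and $C$ are positive constants; in Lemma \ref{nest} and Sections 6--8 they depend only on $\beta$ unless stated otherwise
\end{itemize}

\section{Accretive operators and fractional powers}

We recall what we need from nonlinear semigroup theory, see \cite{Ba}. The operator $A$ is \emph{$m$-accretive} if each $J_\mu$, $\mu>0$, is a nonexpansive map defined on all of $X$. We assume this throughout. The problem $\dot w+Aw\ni p$, $w(0)\in\overline{D(A)}$, then has a unique \emph{mild solution}, the uniform limit of implicit Euler approximations. The term $p$ may depend on $w$ in a Lipschitz way. For $p=0$ we write $w(t)=e^{-tA}w(0)$.

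For linear $A$, Bochner's formula $e^{-tA^\beta}f=\E e^{-D_tA}f$ defines the fractional power, and Yosida \cite{Yo} proved that $\|\frac{d}{dt}e^{-tA^\beta}f\|\le C\|f\|/t$. For nonlinear $A$ this average is in general not a semigroup. In Hilbert spaces, Barbu \cite{Ba2} and Brezis \cite{Br} defined a square root through a second order equation, and Hauer, He and Liu \cite{HHL} extended this to all $\beta$. Cipriani and Grillo \cite{CG} defined fractional powers by subordination, also in Hilbert spaces. Poffald and Reich \cite{PR} treated the square root under geometric conditions on $X$. Our construction is different from these and needs no condition on $X$.

In Section 5 only, we use the following condition.

\medskip
\noindent\textbf{(C)} There is a dense subspace $\mathcal D\subset X$ with a seminorm $[\cdot]$ such that $\|J_\mu(x+\varphi)-J_\mu x-\varphi\|\le\mu[\varphi]$ for all $x\in X$, $\varphi\in\mathcal D$, $\mu>0$.
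\medskip

It implies that $D(A)$ is dense. It holds for every densely defined linear $A$, with $[\varphi]=\|A\varphi\|$. For a Bellman operator $Af=-\sup_u(B^uf+g^u)$, or an Isaacs operator, it follows from the comparison principle, with $[\varphi]=\sup_u\|B^u\varphi\|$, provided this is finite on a dense subspace. Indeed, $J_\mu x+\varphi\pm\mu[\varphi]$ are a super- and a subsolution of the equation defining $J_\mu(x+\varphi)$.

Let $w,w'$ be mild solutions with continuous right-hand sides $p,p'$. Let $\varphi=0$ or, under (C), let $\varphi(s)$ be a finite sum $\sum c_i(s)\varphi_i$ with $c_i\in C^1$ and $\varphi_i\in\mathcal D$. Then $z=w-w'-\varphi$ satisfies, for every continuous $k\ge0$ and in the sense of distributions,
\begin{equation}\label{ben}
\tfrac{d}{ds}\|z\|\le\|p-p'-\dot\varphi+kz\|-k\|z\|+[\varphi].
\end{equation}
For $\varphi=0$ this is B\'enilan's inequality. To prove it, note that for $(x,y),(x',y')\in A$ and $\mu>0$,
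\[
\|x-x'-\varphi\|\le\|x-x'-\varphi+\mu(y-y')\|+\mu[\varphi].
\]
An Euler step reads $z_j+\mu(y_j-y_j')=z_{j-1}+\mu\pi_j$, where $\pi_j$ approximates $p-p'-\dot\varphi$. Add $\mu kz_j$ to both sides and use the last inequality with $\mu/(1+\mu k)$ in place of $\mu$. This gives
\[
(1+\mu k)\|z_j\|\le\|z_{j-1}\|+\mu\|\pi_j+kz_j\|+\mu[\varphi].
\]
Summing over $j$ and letting $\mu\to0$ yields \eqref{ben}.

\section{A controlled CTRW with inner motion}

We assume that the waiting time $\gamma$ satisfies

\medskip
\noindent\textbf{(W)} $\PP(\gamma>r)=\exp(-\int_0^rh)\sim r^{-\beta}/\Gamma(1-\beta)$ as $r\to\infty$, where $h$ is continuous and positive on $[0,\infty)$ and $ah(a)\to\beta$ as $a\to\infty$.

\begin{defn}
The \emph{clock} at scale $\tau$ is the renewal process whose waits are distributed as $\gamma^\tau=\tau^{1/\beta}\gamma$. We write $h_\tau$ for its hazard rate, $\sigma_n$ for its renewal times, $N_t$ for the number of renewals in $(0,t]$, and $a_t$ for its age, the time since the last renewal. The \emph{Pareto clock} has $h_\tau(a)=\beta/(a+\eps)$, where $\eps^\beta=\tau/\Gamma(1-\beta)$. For it we put $b_t=a_t+\eps$.
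\end{defn}

The process $\sigma_{\lfloor t/\tau\rfloor}$ converges in law to $D_t$ in the Skorokhod topology. Also
\begin{equation}\label{geom}
\PP(\gamma^\tau>r)\le C\tau r^{-\beta},\qquad \PP(N_t\ge k)\le\PP(\gamma^\tau\le t)^k .
\end{equation}
In particular, all moments of $\tau N_T$ stay bounded as $\tau\to0$.

Let $t\in[0,T]$ be the time until termination and $S_0\in\overline{D(A)}$ the terminal pay-off. Suppose that the pay-off $\Phi(t)$ is received at the next renewal, where $\Phi\in C([0,T];X)$. The optimal pay-off at age $a$ is then $V(t,a)=w(t)$, where
\begin{equation}\label{age}
\dot w(s)+Aw(s)\ni h_\tau(a+t-s)\,(\Phi(s)-w(s)),\qquad w(0)=S_0 .
\end{equation}
We put $\cR_\tau\Phi(t)=V(t,0)$. If a controlled jump acts on pay-offs by $I+\tau L_\tau$, the DP equation is
\begin{equation}\label{dp}
S^\tau=\cR_\tau(S^\tau+\tau L_\tau S^\tau).
\end{equation}

\begin{rem}\label{diff}
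Let the inner motion $W$ be a controlled diffusion in $\mathbb R^d$ with generators $B^u$ and running reward $g(y,u)$, where $u$ ranges over a compact set. Let the drift, the dispersion matrix and $g$ be bounded, continuous, and Lipschitz in $y$ uniformly in $u$. By standard viscosity theory \cite{FS}, $Af=-\sup_u(B^uf+g(\cdot,u))$ is $m$-accretive on $BUC(\mathbb R^d)$, satisfies (C), and
\begin{equation}\label{ctrl}
\cR_\tau\Phi(t,y)=\sup_{u(\cdot)}\E_y\Big[\int_0^{\gamma^\tau\wedge t}g(W_r,u_r)\,dr+S_0(W_t)\1_{\{\gamma^\tau>t\}}+\Phi(t-\gamma^\tau,W_{\gamma^\tau})\1_{\{\gamma^\tau\le t\}}\Big],
\end{equation}
with $\gamma^\tau$ independent of $(W,u)$. So \eqref{dp} is the DP equation of \cite[Section 6]{KV}, with the control taken to be a whole strategy for one wait. The controller may steer at all times, but is not told when the wait will end. Age-dependent control of this kind, without scaling, is studied in \cite{GS}.
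\end{rem}

There is also a version without a deadline. Assume $0\in A0$. For $f\in X$ put $R_\tau f=v(0)$, where $v$ is the bounded mild solution, in the direction of decreasing $a$, of
\begin{equation}\label{R}
-\dot v(a)+Av(a)\ni h_\tau(a)(f-v(a)),\qquad a\ge0 .
\end{equation}
By \eqref{ben}, the solution started from $v(H)=0$ is bounded by $\|f\|$, and the distance between two solutions contracts by the factor $\exp(-\int_a^Hh_\tau)$ between $H$ and $a$. Letting $H\to\infty$ gives existence and uniqueness. In the same way $R_\tau:X\to\overline{D(A)}$ is nonexpansive, and $R_\tau0=0$. The iterate $R_\tau^nf$ is the optimal pay-off when $f$ is paid at the $n$-th renewal.

All comparisons of pay-offs rest on one lemma. Let $Z$ be a piecewise deterministic Markov process with bounded jump kernel $q$ and generator $G$. We say that $v$ solves $-Gv+Av\ni p$ if, along each deterministic arc run backwards, $v$ is a mild solution with right-hand side $\int(v(z')-v(z))q(z,dz')+p(z)$.

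\begin{lem}\label{comp}
Let $v,v'$ solve this equation with sources $p,p'$, and let $\varphi$ be as in \eqref{ben} along each arc. Then
\[
\|v-v'-\varphi\|(Z_t)+\int_0^t\big(\|p-p'+G\varphi\|+[\varphi]\big)(Z_s)\,ds
\]
is a local submartingale.
\end{lem}

\begin{proof}
Put $F=\|v-v'-\varphi\|$ and use \eqref{ben} with $k$ equal to the total jump rate. It shows that along each arc, run forwards,
\[
\dot F+\int(F(z')-F(z))\,q(z,dz')+\|p-p'+G\varphi\|+[\varphi]\ge0 .
\]
So the process in question is nondecreasing after we subtract the compensated sum of the jumps of $F(Z_t)$.
\end{proof}

Consider a clock with state $(a,i)$, where $i$ is the number of renewals still to come. For $i\ge1$ let $v(\cdot,i)$ solve \eqref{R} with datum $R_\tau^{i-1}f$, and let $v(\cdot,0)=f\in D(A)$. Then $-Gv+Av\ni p$, where $p=0$ for $i\ge1$ and $p$ is any fixed element of $Af$ for $i=0$. This remains true when the clock is one component of a larger process $Z$.

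Let $Z$ consist of two clocks, finishing at $\sigma_n$ and $\sigma'_m$. The sources differ only while exactly one of them has finished. Stop when both have finished, or one unit of time after the first has, whichever is earlier. Lemma \ref{comp} gives
\begin{equation}\label{key}
\|R_\tau^nf-R_{\tau'}^mf\|\le(2\|f\|+|Af|)\;\E\big[|\sigma_n-\sigma'_m|\wedge1\big].
\end{equation}
The two clocks may have different waiting laws.

\section{Nested waiting times}

Take a Poisson point process of unit intensity on $(0,\infty)^2$. Let each clock renew at time $t$ if there is a point $(t,y)$ with $y$ below its current hazard rate. Couplings through hazard rates are classical \cite{Li}. We call this one the \emph{nested coupling}. For two Pareto clocks it preserves the inequality $b'\le b$, and every renewal of the clock with the larger $b$ is also a renewal of the other.

\begin{lem}\label{soft}
Let $\tau,\tau'\to0$ along a sequence. Nest the Pareto clock at scale $\tau$ with a clock at scale $\tau'$ satisfying (W). Suppose that
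\begin{equation}\label{dom}
h_{\tau'}(a)\ge\beta/(a+\eps)\quad\text{for }a\le H,
\end{equation}
where $H\to\infty$ along the sequence. Then $\sigma_{\lfloor t/\tau\rfloor}-\sigma'_{\lfloor t/\tau'\rfloor}\to0$ in probability, uniformly for bounded $t$, and $\E\sup_{t\le T}|\tau N_t-\tau'N'_t|\to0$.
\end{lem}

Condition \eqref{dom} holds if the second clock is Pareto and $\tau'\le\tau$. For a general law, (W) implies \eqref{dom} for fixed $\eps,H$ and small $\tau'$. So it holds whenever $\tau\to0$ slowly enough compared with $\tau'$.

\begin{proof}
By induction on the renewals, up to time $H$ we have $a'_t\le a_t$, and each renewal of the first clock is one of the second. Let $(D,D')$ be a joint limit in law of the two rescaled renewal sequences. Both components are stable subordinators, and the closed range of $D$ is contained in that of $D'$. So the first point of the range after a rational time $t$ is at least as large for $D$ as for $D'$. These two points have the same law, and therefore agree almost surely. Hence the closed ranges agree.

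A stable subordinator is determined by its range: its inverse at $t$ is the limit, as $x\to0$, of $\Gamma(1-\beta)x^\beta$ times the number of gaps longer than $x$ in $[0,t]$. Thus $D=D'$. The first claim follows because $D$ has no fixed discontinuities. Since $D$ is strictly increasing, the inverse processes converge locally uniformly, and \eqref{geom} gives the second claim.
\end{proof}

The next lemma is the origin of the threshold $\beta=1/2$.

\begin{lem}\label{nest}
Nest two Pareto clocks with $\tau'\le\tau$, and put $\Lambda=(\tau'/\tau)N'_{\sigma_1}$.
\begin{itemize}
\item[(a)] $\E\Lambda=1$, and $\PP(\Lambda>x)\le Cx^{-1/\beta}$ for $x\ge1$.
\item[(b)] Let $\eps'\le\eps/2$, $s\ge\eps$ and $Q\ge1$. With probability at least $c_Q\,\eps/s$, the second clock renews more than $Q(s/\eps')^\beta$ times in $[s,C_Qs]\cap[0,\sigma_1)$.
\end{itemize}
\end{lem}

\begin{proof}
By scaling take $\eps=1$ and $\eps'=\delta$. Before $\sigma_1$ we have $b_t=1+t$, and the second clock renews alone at rate $\beta/b'-\beta/b$. Let $N^\circ_t$ count these renewals up to $t\wedge\sigma_1$, so that $\Lambda=\delta^\beta(N^\circ_\infty+1)$. Put
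\[
\ell_t=(b_t-b'_t)\1_{\{t<\sigma_1\}},\qquad \tilde\ell_t=(b_t^\beta-b_t'^\beta)\1_{\{t<\sigma_1\}}.
\]
Applying the generator, we find that $\ell$ has drift $-\delta(\beta/b'-\beta/b)$ and $\tilde\ell$ has drift $-\delta^\beta(\beta/b'-\beta/b)$. Hence
\begin{equation}\label{mart}
\ell_t+\delta N^\circ_t\quad\text{and}\quad\tilde\ell_t+\delta^\beta N^\circ_t\quad\text{are nonnegative martingales.}
\end{equation}
Moreover $\beta(1+t)^{\beta-1}\ell_t\le\tilde\ell_t\le(1+t)^{\beta-1}\ell_t$. As $\E\ell_t\le1$, we get $\E\tilde\ell_t\to0$. Thus $\delta^\beta\E N^\circ_\infty=1-\delta^\beta$, that is, $\E\Lambda=1$.

Let $\Lambda_k$ be $\delta^\beta$ times the increment of $N^\circ$ over $\{t:2^k\le1+t<2^{k+1}\}$. At a jump of $N^\circ$ at time $t$, the first martingale in \eqref{mart} is at least $1+t$. We use Doob's inequality, and then \eqref{geom} from the first such jump onwards, to get
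\begin{equation}\label{dyad}
\PP(\Lambda_k>0)\le2^{-k},\qquad \E\Lambda_k^q\le C_q2^{-k}2^{k\beta q}\quad(q\ge1).
\end{equation}
All $\Lambda_k$ with $2^{k\beta}>x$ vanish, except with probability $Cx^{-1/\beta}$. For $q>1/\beta$, Minkowski's inequality bounds the $q$-th moment of $\delta^\beta$ plus the sum of the others by $Cx^{q-1/\beta}$. Markov's inequality completes (a).

For (b), \eqref{mart} gives $\E\ell_t\ge1-\delta-\delta\E N^\circ_\infty=1-\delta^{1-\beta}\ge c$. Taking $1+t=2^{k_0}$, we get $\sum_{k\ge k_0}\E\Lambda_k=\E\tilde\ell_t\ge c2^{-k_0(1-\beta)}$. By \eqref{dyad} with $q=1$, some $k\in[k_0,k_0+C]$ has $\E\Lambda_k\ge c2^{-k}2^{k\beta}$. The two bounds in \eqref{dyad}, with $q=2$, and the Cauchy--Schwarz inequality then give $\PP(\Lambda_k>c2^{k\beta})\ge c2^{-k}$. Choose the least $k_0$ with $2^{k_0}\ge1+s$ and $c2^{k_0\beta}\ge Qs^\beta$.
\end{proof}

\section{Fractional HJB for a scaled CTRW with controlled inner motion}

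\subsection{General inner motion}

\begin{thm}\label{hjb}
Assume (W) and (C), and let $S_0\in X$.
\begin{itemize}
\item[(a)] For $p\in C([0,T];X)$, the equation $S=\cR_\tau(S+\tau p)$ has a unique solution $\mathcal I_\tau p$. As $\tau\to0$ it converges uniformly to a limit $\mathcal Ip$, which is the same for all waiting laws satisfying (W).
\item[(b)] Let the maps $L_\tau:X\to X$ have a common Lipschitz constant and converge pointwise to $L$. Then \eqref{dp} has a unique solution for small $\tau$, and $S^\tau$ converges uniformly on $[0,T]$ to the unique solution of $S=\mathcal I(LS)$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{ben} and \eqref{age},
\[
\|\cR_\tau\Phi(t)-\cR_\tau\Phi'(t)\|\le\E\big[\|\Phi-\Phi'\|(t-\gamma^\tau);\gamma^\tau\le t\big].
\]
So in the norm $\sup_te^{-\lambda t}\|\Phi(t)\|$ the map $\cR_\tau$ is a contraction with constant $q=\E e^{-\lambda\gamma^\tau}$. Therefore $\mathcal I_\tau$ is well defined, and has Lipschitz constant $\tau q/(1-q)\to\lambda^{-\beta}$.

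It is thus enough to prove (a) for the dense set of finite sums $p(t)=\sum c_i(t)\varphi_i$ with $c_i\in C^1$, $\varphi_i\in\mathcal D$. Take two clocks as in Lemma \ref{soft}, and let $Z=(t,a,a',N,N')$, with $t$ decreasing at unit speed. The corresponding functions $V,V'$ from \eqref{age} have sources $\tau h_\tau(a)p(t)$ and $\tau'h_{\tau'}(a')p(t)$. Put $\Delta=\tau N-\tau'N'$ and $\varphi=-\Delta\,p(t)$. Then
\[
\tau h_\tau(a)p-\tau'h_{\tau'}(a')p+G\varphi=\Delta\,\dot p .
\]
At the start $\varphi=0$, and at $t=0$ we have $V=V'=S_0$. By Lemma \ref{comp}, the two pay-offs differ by at most $C_p\,\E\sup_{s\le T}|\Delta_s|$, which tends to $0$ by Lemma \ref{soft}. Taking both clocks Pareto shows that $\mathcal I_\tau p$ is Cauchy for the Pareto law. Taking a general second clock shows that every other law has the same limit.

Equation \eqref{dp} reads $S^\tau=\mathcal I_\tau(L_\tau S^\tau)$. For large $\lambda$ and small $\tau$, the maps $\mathcal I_\tau L_\tau$ are contractions with constant $1/2$. They converge pointwise to $\mathcal IL$, so their fixed points converge.
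\end{proof}

For linear $A$ we have $\mathcal I_\tau p(t)=e^{-tA}S_0+\tau\E\sum_{\sigma_i\le t}e^{-\sigma_iA}p(t-\sigma_i)$, where the sum is over $i\ge1$. Hence
\[
\mathcal Ip(t)=e^{-tA}S_0+\frac1{\Gamma(\beta)}\int_0^tr^{\beta-1}e^{-rA}p(t-r)\,dr .
\]
This is the fractional integral associated with $\partial_t+A$. In general we therefore \emph{define} $(\partial_t+A)^\beta$, with initial value $S_0$, as the inverse of $\mathcal I$. The limiting equation is
\begin{equation}\label{limit}
\boxed{\;(\partial_t+A)^\beta S\ni LS.\;}
\end{equation}

\begin{rem}
The heuristic equation in \cite[Section 6]{KV} keeps the ordinary fractional time derivative and adds $B^u$ to the jump generator. It is not the limit of \eqref{dp}. With no control and no jumps, $S^\tau(t)=e^{tB}S_0$ for every $\tau$, whereas that equation is solved by the Mittag-Leffler function $E_\beta(t^\beta B)S_0$. For uncontrolled uniform motion, the operator in \eqref{limit} is the fractional material derivative of \cite{SM}.
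\end{rem}

\subsection{Diffusions with stable jumps}

In the setting of Remark \ref{diff}, let the jumps have controlled laws $\mu_v$ and earn the reward $\tau F(y,v)$. Thus
\[
L_\tau\varphi=\sup_v\big[L^v_\tau\varphi+F(\cdot,v)\big],\qquad L^v_\tau\varphi(y)=\frac1\tau\int\big(\varphi(y+\tau^{1/\alpha}\xi)-\varphi(y)\big)\mu_v(d\xi).
\]
Assume that $S_0$ and $F$ are bounded and Lipschitz in $y$, uniformly in $v$. Assume also that, for some $\alpha$-stable generators $L^v$,
\[
\sup_v\|L^v\varphi\|\le C\|\varphi\|_{C^3},\qquad\sup_v\|L^v_\tau\varphi-L^v\varphi\|\le o(1)\|\varphi\|_{C^3}\quad(\tau\to0).
\]
This holds, for example, for finitely many symmetric laws in normal domains of attraction of index $\alpha\in(0,2]$. For $\varphi\in C_b^\infty([0,T]\times\mathbb R^d)$ and $t>0$, define the controlled fractional derivative
\[
\mathbb D^\beta\varphi(t,y)=\frac{1}{\Gamma(1-\beta)}\inf_{u(\cdot)}\E_y\Big[\frac{\varphi(0,W_t)-S_0(W_t)}{t^\beta}+\int_0^t\frac{(\partial_t-B^{u_r})\varphi(t-r,W_r)-g(W_r,u_r)}{r^\beta}\,dr\Big].
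\]

\begin{thm}\label{stable}
Under these assumptions and (W), $S^\tau$ converges uniformly on $[0,T]\times\mathbb R^d$. The limit $S$ is the same for all waiting laws satisfying (W), has $S(0)=S_0$, and is a viscosity solution of
\[
\boxed{\;\mathbb D^\beta S=\sup_v\big[L^vS+F(y,v)\big].\;}
\]
That is, $\varphi\in C_b^\infty$ satisfies this relation with $\le$ (with $\ge$) at any point with $t>0$ where it touches $S$ globally from above (from below).
\end{thm}

\begin{proof}
For $\kappa\ge\tau$, let $S^{\tau,\kappa}$ be the fixed point of $\cR_\tau(I+\tau L_\kappa)$. By \eqref{ctrl}, this map is convex and order preserving. It is a contraction in the supremum norm with constant $1-\PP(\gamma^\tau>T)\le1-c\tau$. For fixed $\kappa$, Theorem \ref{hjb} shows that $S^{\tau,\kappa}$ converges as $\tau\to0$, to a limit independent of the waiting law. Since $S^\tau=S^{\tau,\tau}$, convergence follows once we show that
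\begin{equation}\label{unif}
\sup_{\tau\le\kappa\wedge\kappa'}\|S^{\tau,\kappa}-S^{\tau,\kappa'}\|\to0\quad\text{as }\kappa,\kappa'\to0 .
\end{equation}

We use Krylov's method of shaking the coefficients \cite{Kr}. Add a control $z$ with $|z|\le\delta$, and evaluate the diffusion coefficients and $g$ at $W+z$. Increase $S_0$ and $F$ by $\delta$ times their Lipschitz constants. Call the new fixed point $S^\delta$.

Put $\varrho(y,y')=(|y-y'|^2+\delta^2)^{1/2}$. A shaken and an unshaken diffusion with the same noise and control $u$ satisfy $\E\varrho(W_r,W'_r)\le e^{Cr}\varrho(y,y')$. Together with the renewal equation for $\E N_t$, this shows that for a large constant $C'$ the bound
\[
\Phi(t,y)-\Phi'(t,y')\le C'e^{Ct}(1+t+\tau\E N_t)\,\varrho(y,y')
\]
is preserved when the shaken map is applied to $\Phi$ and the unshaken one to $\Phi'$. Hence $S^\delta(t,y)-S^{\tau,\kappa}(t,y')\le C\varrho(y,y')$.

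Choosing $z$ constant shows that each translate $S^\delta(t,\cdot-z)$, $|z|\le\delta$, is a supersolution of the unshaken equation. By convexity, so is the mollification $\hat S$ of $S^\delta$ in $y$ at scale $\delta$. We have $\hat S\le S^{\tau,\kappa}+C\delta$ and $\|\hat S(t)\|_{C^3}\le C\delta^{-3}$, so that $\|L_\kappa\hat S-L_{\kappa'}\hat S\|\le\delta^{-3}o(1)$. Therefore $\hat S+C\delta^{-3}o(1)$ is a supersolution for $\kappa'$, and
\[
S^{\tau,\kappa'}\le S^{\tau,\kappa}+C\delta+C\delta^{-3}o(1).
\]
Exchanging $\kappa$ and $\kappa'$ proves \eqref{unif}.

For the viscosity property we argue as in \cite{BS}. Apply Dynkin's formula in \eqref{ctrl}, and use (W) and \eqref{geom}. Uniformly for $t$ away from $0$, we obtain
\[
\tau^{-1}\big(\varphi-\cR_\tau(\varphi+\tau L_\tau\varphi)\big)\to\mathbb D^\beta\varphi-\sup_v[L^v\varphi+F].
\]
Let $\varphi$ touch $S$ from above. After a small perturbation, $S-\varphi$ is bounded away from $0$ outside each neighbourhood of the contact point. Then $S^\tau-\varphi$ attains maxima $c_\tau\to0$ at points converging to it. By monotonicity, the left-hand side above is at most $|c_\tau|\PP(\gamma^\tau>t)/\tau\to0$ at these points. Touching from below is symmetric.
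\end{proof}

\begin{rem}
Without inner motion or running reward, $\mathbb D^\beta$ is the Caputo derivative. Equations of that type are studied in \cite{KV2,GN,TY}. Zhang and Chen \cite{ZC} characterize the value function of a controlled sub-diffusion which drifts during its inactive periods. They start from the limiting process, and their controller observes the time remaining until the next activity.
\end{rem}

\section{The subordinated semigroup}

From now on $A$ is any $m$-accretive operator with $0\in A0$. Condition (C) is no longer assumed.

\begin{thm}\label{sub}
There is a strongly continuous semigroup $\cT_t$ of nonexpansive maps on $\overline{D(A)}$ such that, for every waiting law satisfying (W) and every $f\in\overline{D(A)}$,
\[
\boxed{\;\cT_tf=\lim_{\tau\to0}R_\tau^{\lfloor t/\tau\rfloor}f,\;}
\]
locally uniformly in $t$. For linear $A$ it is $e^{-tA^\beta}$. For the Pareto law and $f\in D(A)$,
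\begin{equation}\label{rate}
\|R_\tau^nf-\cT_tf\|\le C(\|f\|+|Af|)\,\big(|n\tau-t|+\tau w_n\big).
\end{equation}
\end{thm}

\begin{proof}
Nest two Pareto clocks with $\tau'\le\tau$. Both restart at each $\sigma_i$. So $\tau'N'_{\sigma_n}=\tau(\Lambda^{(1)}+\dots+\Lambda^{(n)})$, with independent copies of $\Lambda$. By Lemma \ref{nest}(a),
\[
\E\Big|\sum_{i\le n}(\Lambda^{(i)}-1)\Big|\le\big(n\E[\Lambda^2;\Lambda\le n^\beta]\big)^{1/2}+2n\E[\Lambda;\Lambda>n^\beta]\le Cw_n .
\]
The difference $|\sigma_n-\sigma'_m|$ is the sum of those waits of the second clock whose index lies between $m$ and $N'_{\sigma_n}$. Whether a wait is among them is known when it begins. Since $\E[\gamma^{\tau'}\wedge1]\le C\tau'$, it follows that
\[
\E\big[|\sigma_n-\sigma'_m|\wedge1\big]\le C\tau'\E|N'_{\sigma_n}-m|\le C\big(|n\tau-m\tau'|+\tau w_n\big).
\]
By \eqref{key}, the Pareto limit exists for $f\in D(A)$, is Lipschitz in $t$, and satisfies \eqref{rate}. Lemma \ref{soft} and \eqref{key} give the same limit for any law satisfying (W). As the maps $R_\tau$ are nonexpansive, the convergence extends to $\overline{D(A)}$, and the semigroup law follows from $R_\tau^{n+m}=R_\tau^nR_\tau^m$. For linear $A$ we have $R_\tau^nf=\E e^{-\sigma_nA}f$, and the limit is Bochner's formula.
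\end{proof}

\section{The regularizing effect}

\begin{thm}\label{smooth}
Let $\theta=1$ if $\beta<1/2$, and let $0<\theta<1/\beta-1$ if $\beta\ge1/2$. Then for all $f\in\overline{D(A)}$ and $s,t>0$,
\[
\boxed{\;\|\cT_sf-\cT_tf\|\le C_{\beta,\theta}\,\|f\|\Big(\frac{|s-t|}{s+t}\Big)^\theta.\;}
\]
\end{thm}

\begin{proof}
Put $\omega(s,t)=\|\cT_sf-\cT_tf\|/(2\|f\|)\le1$ for $s,t>0$, and $\omega=1$ elsewhere. We prove an averaging inequality for $\omega$, and then use a concave barrier in the manner of Ishii and Lions \cite{IL}.

\emph{Step 1.} Take a Pareto clock at scale $\tau$ and two at scale $\tau'<\tau$. Both fine clocks renew whenever the coarse one does. In addition, each renews alone at its own rate $\beta/b'-\beta/b$. Let $\Lambda,\Lambda'$ be the two variables from Lemma \ref{nest}. Their joint law is exchangeable and depends only on $\tau'/\tau$.

Give the fine clocks $\lfloor s/\tau'\rfloor$ and $\lfloor t/\tau'\rfloor$ renewals to go. Apply Lemma \ref{comp} until $\sigma_1$, or until one of them finishes. Let $\tau'/\tau\to0$ along a fixed sequence for which $(\Lambda,\Lambda')$ converges in law. Theorem \ref{sub} and the upper semicontinuity of $\omega$ give, for the limiting pair,
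\begin{equation}\label{avg}
\omega(s,t)\le\E\,\omega(s-\tau\Lambda,\,t-\tau\Lambda')\qquad\text{for all }s,t,\tau>0 .
\end{equation}
Put $Y=\Lambda-\Lambda'$ and $\Sigma=\Lambda+\Lambda'$. Both have moments of every order below $1/\beta$, and $Y$ is symmetric.

We check that $Y$ is not identically zero. Before the limit, with $\eps=1$, consider the second martingale in \eqref{mart} for each fine clock. Their difference is uniformly integrable with terminal value $Y$. It jumps by $b'^\beta$ when the first fine clock renews alone. The probability that this clock completes a wait longer than $r$ by time $2r$ tends to some $c_0>0$, which by scaling does not depend on $r$. Also $\PP(\sigma_1\le2r)\le2r$. With $r=c_0/4$, Doob's inequality gives $\E|Y|\ge c$. This passes to the limit by uniform integrability.

\emph{Step 2.} Let $s>t$, $x=(s-t)/(s+t)$ and $\tau=\eta(s-t)$. Let $x'=|s'-t'|/(s'+t')$ for the random point $(s',t')$ in \eqref{avg}, with $x'=1$ if $s'\le0$ or $t'\le0$. In both cases
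\begin{equation}\label{xp}
x'\le x|1-\eta Y|+\eta x\Sigma x',\qquad\text{and hence}\qquad x'\le x(1+2\eta\Sigma).
\end{equation}
We claim that there are $x_0>0$ and a continuous increasing $\phi$ on $[0,1]$, with $0\le\phi(x)\le x^\theta$, such that for each $x\in(0,x_0)$ some $\eta$ gives $\E\phi(x')<\phi(x)$.

Let $\beta<1/2$. Choose $2<p<\min(3,1/\beta)$ and $0<\varkappa<p/2-1$. Put $\phi(x)=x-x^{1+\varkappa}/2$, extended as a constant beyond $1$. On $\{\eta|Y|\le1\}$ use the symmetry of $Y$ and the concavity of $\phi$. On the complement use that $\phi$ is $1$-Lipschitz. For small $x$ and $\eta$, \eqref{xp} then gives
\[
\E\phi(x')\le\phi(x)-cx^{1+\varkappa}\eta^2+Cx\eta^p+C\eta x^2 .
\]
With $\eta=\sqrt x$ the negative term dominates as $x\to0$.

Let $\beta\ge1/2$. Put $\phi(x)=x^\theta$ and choose $1+\theta<p<1/\beta$. The function
\[
\iota(q)=\int_0^\infty\big(|1-y|^q+(1+y)^q-2\big)y^{-1-p}\,dy
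\]
is strictly convex on $[0,p)$. It vanishes at $0$, and also at $p-1$, because $|y|^{p-1}$ is a multiple of the fundamental solution of $(-\Delta)^{p/2}$ on the line. So
\[
\int_0^\infty\big(\E|1-\eta Y|^\theta-1\big)\eta^{-1-p}\,d\eta=\tfrac12\,\iota(\theta)\,\E|Y|^p<0 .
\]
Fix $\eta$ with $\E|1-\eta Y|^\theta<1$. By \eqref{xp} and dominated convergence, $\E(x'/x)^\theta<1$ for small $x$. The claim is proved.

\emph{Step 3.} Consider $\omega-\phi(x)/\phi(x_0)$ on $\{s\ge t>0,\ s+t\le T\}$. It is nonpositive where $x=0$ or $x\ge x_0$, and $\omega\to0$ at the origin. A positive supremum would therefore be attained at a point with $0<x<x_0$. This contradicts \eqref{avg} and Step 2. Hence $\omega\le x^\theta/\phi(x_0)$.
\end{proof}

\section{The threshold $\beta=1/2$}

\begin{thm}\label{sharp}
\begin{itemize}
\item[(a)] For the Pareto law and every large $n$, there are $X$, $A$ and $f$, with $0\in A0$, $\|f\|\le1$ and $|Af|\le1$, such that
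\[
\|R_{1/n}^nf-\cT_1f\|\ge c\,n^{-\min(1/2,\,1-\beta)} .
\]
\item[(b)] For $\beta>1/2$ there are $X$, a densely defined $m$-accretive $A$ with $0\in A0$, and $f\in X$, such that
\[
\limsup_{\vartheta\downarrow0}\ \vartheta^{-1}\|\cT_{1+\vartheta}f-\cT_1f\|=\infty .
\]
\end{itemize}
\end{thm}

The proof occupies this section. All clocks in it are Pareto.

\subsection{An extremal game}

A \emph{coupling} is a realization of two clocks, each absorbed at its last renewal, such that each is Markov with respect to a common filtration. The next lemma is a converse to \eqref{key}. The idea of turning nested transport distances into a nonexpansive map is due to Bravo and Cominetti \cite{BC}, who used it for the Krasnosel'ski\u{\i}--Mann iteration.

\begin{lem}\label{dual}
Fix $\tau,\tau',n,m$ and $K\ge1$. Then
\[
\sup\|R_\tau^nf-R_{\tau'}^mf\|\ \ge\ \inf_{\text{couplings}}\E\big[K|\sigma_n-\sigma'_m|\wedge1\big],
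\]
where the supremum is over all $X$, all Lipschitz $m$-accretive $A:X\to X$ with $A0=0$, and all $f$ with $\|f\|\le1$, $\|Af\|\le K$.
\end{lem}

\begin{proof}
Take the disjoint union of the states $(a,i)$, $i\ge1$, of the two clocks, together with a common absorbing state $\dagger$. Let $P_z$ be the law of the clock started at $z$ after an independent exponential time of mean $\eta$. It is continuous in $a$ in total variation. Add a state $*$ with $P_*=\delta_\dagger$. Let $\kappa$ be the number of steps which the chain $P$ takes to reach $\dagger$.

Write $\mathcal W_d$ for the transport distance with cost $d$. Let $d_0(z,z')$ be the transport distance between the laws of $\eta\kappa$ started from $z$ and from $z'$, with cost $K|x-y|\wedge1$. Put
\[
d_{k+1}(z,z')=\max\{d_0(z,z'),\ \mathcal W_{d_k}(P_z,P_{z'})\}.
\]
These are pseudometrics, and they increase to a pseudometric $d\le1$. By induction $d(z,\dagger)=\E_z[K\eta\kappa\wedge1]$. For $z,z'\ne\dagger$, translation invariance of the cost gives $d_0(z,z')\le\mathcal W_{d_0}(P_z,P_{z'})$. Hence $d(z,z')\le\|P_z-P_{z'}\|_{TV}$, so $d$ is continuous. By Dini's theorem we may pass to the limit and get
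\begin{equation}\label{fix}
d(z,z')=\mathcal W_d(P_z,P_{z'}),\qquad z,z'\ne\dagger .
\end{equation}
Add a last state $\infty$, at distance $1$ from all others, with $P_\infty=\delta_\infty$. Then \eqref{fix} still holds.

Let $\mathcal L$ be the set of functions $\varphi$ which are $1$-Lipschitz for $d$ and vanish at $\infty$. Let $X=\ell^\infty(\mathcal L)$ and $v(z)=(P_z\varphi)_{\varphi\in\mathcal L}$. Define
\[
(\Xi x)(\varphi)=\inf_{z\ne\dagger}\ \sup_{\psi\in\mathcal L}\big[\varphi(z)-P_z\psi+x(\psi)\big],\qquad A=(I-\Xi)/\eta .
\]
The map $\Xi$ is the DP operator of a zero-sum game. It is nonexpansive, so $A$ is $m$-accretive. Kantorovich duality \cite[Chapter 5]{Vi} and \eqref{fix} give, for $z,z'\ne\dagger$,
\[
\|v(z)-v(z')\|=d(z,z'),\qquad \Xi v(z)=(\varphi(z))_{\varphi\in\mathcal L}.
\]
In particular $A0=Av(\infty)=0$. The element $f=v(\dagger)=v(*)$ has $\|f\|\le1$ and $\|Af\|=d(*,\dagger)/\eta\le K$. Since $P=(I-\eta G)^{-1}$, we have $-Gv+Av=0$ on the states of both clocks. By uniqueness in \eqref{R}, $\|R_\tau^nf-R_{\tau'}^mf\|$ is the $d$-distance between the two initial states.

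Couple the two chains, until one is absorbed, by a measurable choice of optimal plans in \eqref{fix}. Then $d$ is a martingale up to that time, so the initial distance equals $\E[K\eta|\kappa-\kappa'|\wedge1]$. As $\eta\to0$, each chain, run with time step $\eta$, converges to its clock in Skorokhod space, and the transition operators converge \cite[Theorem 19.28]{Ka}. The pair is tight. In any joint limit the Markov property of each component with respect to the joint past is retained, so the limit is a coupling. The absorption times converge along with the paths, which proves the lemma.
\end{proof}

We collect some facts about an arbitrary coupling, with absorption times $\sigma,\sigma'$. Simultaneous renewals have an intensity of at most $\beta/(b\vee b')$. Write it as $\beta/(b\vee b')-\rho_t$. Then Dynkin's formula holds up to $\sigma\wedge\sigma'$ with the generator $G_0+\rho_t\square$. Here $G_0$ is the space-time generator of the nested coupling,
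\[
\square F(z,z')=F(\bar z,z')+F(z,\bar z')-F(z,z')-F(\bar z,\bar z'),
\]
and $\bar z$ is the state after a renewal.

Let $j(b)=-\log\E e^{-b\xi}$, where $\PP(\xi>x)=(1+x)^{-\beta}$. On bounded intervals $j(b)\asymp b^\beta$ and $j'(b)\asymp b^{\beta-1}$. The martingale $M_t=\E[e^{-\sigma}|\mathcal F_t]$ is given, for $t<\sigma$, by
\begin{equation}\label{M}
M_t=\exp\big(-t-(i_t-1)j(\eps)-j(b_t)\big).
\end{equation}
At a renewal $\log M$ jumps by $j(b_{t-})$. Define $M'$ in the same way and put $\Delta=M-M'$. With $\cE=\E[K|\sigma-\sigma'|\wedge1]$, we have $\E|\Delta_t|\le\cE$.

\subsection{The rate cannot be improved}

Take $\tau=1/n$, $\tau'=1/m$ and $K=1$. By \eqref{rate} and Lemma \ref{dual}, it suffices to show that $\cE\ge cn^{-\min(1/2,1-\beta)}$ for every coupling, when $m$ is large enough in terms of $n$.

Let $\mathcal J$ be the sum of the squared jumps of $\log M-\log M'$ on $[0,4]$. There $M,M'\ge c$. Writing $[\,\cdot\,]_\infty$ for quadratic variation, we get
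\[
\sqrt{\mathcal J}\le C\big([\Delta]_\infty^{1/2}+\sup_t|\Delta_t|\,[M']_\infty^{1/2}\big).
\]
We have $\E[M']_\infty\le1$, Doob's inequality for $\sup|\Delta|$, and Burkholder's inequality $\PP([\Delta]_\infty^{1/2}>\lambda)\le3\cE/\lambda$ \cite{Bu}. So $\PP(\sqrt{\mathcal J}>\lambda\cE)\to0$ as $\lambda\to\infty$, uniformly over $n$, $m$ and the coupling. It remains to prove
\begin{equation}\label{two}
\PP(\mathcal J\ge c/n)\ge c\qquad\text{and}\qquad\PP(\mathcal J\ge cn^{2\beta-2})\ge c .
\end{equation}

Choose $c_1$ with $j(c_1\eps)\le j(\eps)/2$. A renewal of the second clock from $b'\in[c_1\eps/2,c_1\eps]$ cannot be cancelled by the first, whose jumps are at least $j(\eps)$. It therefore contributes at least $c/n^2$. The number of such renewals is binomial with mean of order $n$, and $\PP(\sigma'\le4)\ge c$. This gives the first bound.

For the second, the marginal laws allow us to fix $\eta>0$ such that $\zeta=1\wedge\sigma\wedge\sigma'$ satisfies $\PP(N_\zeta\ge\eta n)\ge3/4$. Put $s=\eta n\eps/16$. Then $s^\beta\asymp n^{\beta-1}$, and $s\ge\eps$ for large $n$. Let $Q_t$ be the sum of $\min(1,y^2/s^{2\beta})$ over the jumps $y$ of $\log M-\log M'$ up to time $t$. Let $\zeta_1$ be the first time that $Q\ge1$, and $\zeta_2$ the first time that $b\vee b'\ge4(b\wedge b')+3s$.

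If $\zeta_1<\zeta$, then $\mathcal J\ge s^{2\beta}$. If $\zeta_2<\zeta$, then with conditional probability $1-2^{-\beta}$ the clock with the larger $b$ renews before this value doubles. At that moment the other value is at most $5/8$ of it, so $\mathcal J\ge cs^{2\beta}$. Thus we may assume $\PP(\zeta_1\wedge\zeta_2<\zeta)\le1/4$. Then $\zeta_*=\zeta\wedge\zeta_1\wedge\zeta_2$ satisfies $\E N_{\zeta_*}\ge\eta n/2$.

For $\chi(b)=b/(s+b)$ we have
\[
G\chi=k(b)+\chi(\eps)\frac\beta b,\qquad k(b)=\frac s{(s+b)^2}-\frac\beta{s+b},
\]
and likewise for the second clock. Now $\chi(\eps)\E N_{\zeta_*}\ge4$, while $\chi(\eps')m\le1$ for large $m$. Since $0\le\chi\le1$, Dynkin's formula gives $\E\int_0^{\zeta_*}|k(b)-k(b')|\,dt\ge2$. Before $\zeta_2$, the integrand is at most $C|b-b'|/(s+b\vee b')^2$.

On the other hand, if $b'\le b$ then the compensator of $Q$ has rate at least
\[
\frac\beta b\min\Big(1,\frac{(j(b)-j(b'))^2}{s^{2\beta}}\Big)+\Big(\frac\beta{b'}-\frac\beta b\Big)\min\Big(1,\frac{j(b')^2}{s^{2\beta}}\Big)\ge\frac{c(b-b')}{(s+b)^2}.
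\]
Here the first term suffices if $b'<b/2$, and the second otherwise. The case $b\le b'$ is symmetric. Hence $\E Q_{\zeta_*}\ge c$. As $Q_{\zeta_*}\le2$ and $\mathcal J\ge s^{2\beta}Q_{\zeta_*}$, the second bound in \eqref{two} follows. This proves Theorem \ref{sharp}(a).

\subsection{The Lipschitz estimate fails for $\beta>1/2$}

Fix a small $\vartheta>0$ and put $K=\vartheta^{-1/\beta}$. Take two clocks at the same scale $\tau=1/n$, with $n$ and $\lfloor(1+\vartheta)n\rfloor$ renewals to go. For large $n$ we have $\vartheta/4\le\Delta_0\le\vartheta$. Fix $H\ge1$ and put $J=\lfloor\log_2(1/\vartheta)\rfloor$. We show that, uniformly over couplings,
\begin{equation}\label{goal}
\vartheta/4\le\big(e^{-H}+C_H/J\big)\,\cE+o(1)\qquad(n\to\infty).
\end{equation}
The reason is that the coupling must depart from the nested one at each of $J$ scales, and that each departure has a cost. Constants below may depend on $H$. We write pointwise estimates for $b'\le b$, the other case being symmetric.

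\emph{Step 1: one scale.} Let $\mu=2^k\vartheta$ with $1\le k\le J$. Put $s=\mu^{1/\beta}$, $x=b/s$ and $x'=b'/s$. Define
\[
\Theta(y)=\min(y^2,|y|),\quad \varpi(x)=\frac{\Theta(x^\beta)}{x^2},\quad q(x)=1+\int_x^\infty\varpi,\quad\chi(x)=x^\beta\int_0^xy^{-\beta}q(y)\,dy .
\]
The function $\varpi$ is decreasing, and it is integrable because $\beta>1/2$. We have $\chi'-\beta\chi/x=q$ and $1\le\chi'\le C$. Put $\Upsilon=|\chi(x)-\chi(x')|\wedge1$ and $\Pi=s^{-1}\int_{x'}^x\varpi$. Where $\Upsilon<1$, direct calculation gives
\begin{equation}\label{lyap}
G_0\Upsilon\le s^{-1}(q(x)-q(x'))=-\Pi,\qquad\square\Upsilon\le C(x'\wedge1).
\end{equation}

Let $\psi$ be smooth and supported in $[-1,1]$, with $|\psi(y)|\le|y|$ and $\psi(y)=y$ for $|y|\le1/2$. Let $\zeta_\mu$ be the minimum of $H$, $\sigma$, $\sigma'$ and the first time that $|\Delta|\ge\mu$ or $\Upsilon=1$. Before $\zeta_\mu$, let $y_1$ be the jump of $\Delta/\mu$ if both clocks renew, and $y_2$ its jump if only the younger one does. By \eqref{M},
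\[
|y_1|\le C(x^\beta-x'^\beta)+Cb'^\beta|\Delta|/\mu,\qquad|y_2|\le Cx'^\beta .
\]
Since $\Theta(x^\beta-x'^\beta)\le(1-x'/x)\Theta(x^\beta)$, we get
\[
\frac{\Theta(y_1)}b+\Big(\frac1{b'}-\frac1b\Big)\Theta(y_2)\le C\Pi+C\frac{\Delta^2}{\mu^2}.
\]
As $G_0\Delta=0$, Taylor's formula bounds $|G_0\psi(\Delta/\mu)|$ by a constant times the left-hand side. Also
\[
|\square\psi(\Delta/\mu)|\le C\min(1,y_1^2+y_2^2)\le C\Theta(y_1)+C(x'\wedge1),
\]
and $\rho\le\beta/b$. By \eqref{lyap}, for a large constant $C_1\ge1$ the function $F=\psi(\Delta/\mu)-C_1\Upsilon$ satisfies
\[
(G_0+\rho\square)F\ge-C\rho\,(x'\wedge1)-C\Delta^2/\mu^2\qquad\text{before }\zeta_\mu .
\]

Initially $F=\Delta_0/\mu$. At $\zeta_\mu$ there are three cases.
\begin{itemize}
\item If $|\Delta|\ge\mu$ or $\Upsilon=1$, then $F\le0$.
\item If $\zeta_\mu=H<\sigma\wedge\sigma'$, then $F\le|\Delta_H|/\mu$. This contributes at most $e^{-H}\cE/\mu$ to the expectation.
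\item If one clock has finished and the other is in the state $(b,i)$, then the remaining time $r$ satisfies $\E e^{-\lambda r}=\exp(-j(\lambda b)-(i-1)j(\lambda\eps))$. Comparing $\lambda=1$ with $\lambda=K$ gives $F\le1\wedge K^\beta|\Delta|\le C\E[Kr\wedge1]$. This contributes at most $C\cE$. If both finish together, then $F=0$.
\end{itemize}
Dynkin's formula therefore yields
\begin{equation}\label{scale}
\Delta_0\le e^{-H}\cE+C\mu\cE+C\,\E\int_0^{\zeta_\mu}\Big(\rho_t\,\mu\,(x'_t\wedge1)+\frac{\Delta_t^2}\mu\Big)dt .
\end{equation}

\emph{Step 2: the cost of $\rho$.} Let $\mathcal V(t,z,z')$ be the expectation of $|e^{-\sigma}-e^{-\sigma'}|$ when the nested coupling is used from time $t$ on. Then $G_0\mathcal V=0$. Nest the four clocks started at $z,\bar z,z',\bar z'$, and write $\sigma(\cdot)$ for their remaining times. We have $\sigma(\bar z)\le\sigma(z)$ and $\sigma(\bar z')\le\sigma(z')$. From the identity $|e^{-x}-e^{-y}|=\int_0^\infty|\1_{\{x\le u\}}-\1_{\{y\le u\}}|e^{-u}du$ we obtain
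\[
\square\mathcal V=2e^{-t}\,\E\big(e^{-\sigma(\bar z)\vee\sigma(\bar z')}-e^{-\sigma(z)\wedge\sigma(z')}\big)^+\ge0 .
\]
By Dynkin's formula for the given coupling,
\begin{equation}\label{cost}
\E\int_0^{\sigma\wedge\sigma'}\rho_t\,\square\mathcal V\,dt\le\E|e^{-\sigma}-e^{-\sigma'}|\le\cE .
\end{equation}

We claim that
\begin{equation}\label{gain}
\square\mathcal V\ge c\,\mu\,(x'\wedge1)\qquad\text{if }t<\zeta_\mu\text{ and }b'\ge2\eps .
\end{equation}
Here $|\Delta|<\mu$ and $|b-b'|<s$, so \eqref{M} gives $|i-i'|\le C(s/\eps)^\beta$. Nest two more clocks. The first has age $0$ and $i\vee i'-1$ renewals to go; its remaining time $r_1$ equals $\sigma(\bar z)\vee\sigma(\bar z')$. The second starts from the value $b'\wedge s$ with $i\wedge i'$ renewals to go; its remaining time $r_2$ is at most $\sigma(z)\wedge\sigma(z')$.

Apply Lemma \ref{nest}(b) with $(b'\wedge s,\eps)$ in place of $(\eps,\eps')$. With probability at least $c(x'\wedge1)$, the first clock makes $|i-i'|+1$ renewals in $[s,Cs]$ before the second makes any. At the last of these renewals, by \eqref{M}, the conditional expectation of $e^{-r_1}-e^{-r_2}$ is at least
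\[
e^{-Cs-(i\wedge i'-1)j(\eps)}\big(1-e^{-j(s)}\big)\ge c\mu .
\]
This proves \eqref{gain}.

\emph{Step 3: all scales.} Sum \eqref{scale} over the $J$ values of $\mu$. The numbers $\mu\min(1,b'\mu^{-1/\beta})$ first increase and then decrease geometrically. So their sum over $\{\mu:t<\zeta_\mu\}$ is at most a constant times their maximum over this set. By \eqref{gain} and \eqref{cost}, the times with $b'\ge2\eps$ contribute at most $C\cE$.

Since $\E\int\rho\,dt\le n$, the times with $b'<2\eps$ contribute at most $C_\vartheta\, n\eps=o(1)$. Finally, the sum of $\Delta_t^2/\mu$ over $\mu>|\Delta_t|$ is at most $2|\Delta_t|$, which contributes $C\cE$. Dividing by $J$ gives \eqref{goal}.

Let $n\to\infty$, then $\vartheta\to0$, then $H\to\infty$. By Lemma \ref{dual} and \eqref{rate}, there are $\vartheta_k\to0$, Lipschitz $m$-accretive operators $A_k$ on spaces $X_k$ with $A_k0=0$, and $\|f_k\|\le1$, such that $\|\cT_{1+\vartheta_k}f_k-\cT_1f_k\|\ge k^2\vartheta_k$. Let $X$ be the $c_0$-sum of the $X_k$, and let $A$ act on the $k$-th coordinate by $x\mapsto A_k(kx)/k$, on its maximal domain. It is $m$-accretive and densely defined, and $\cT_t$ acts coordinatewise. The element $f=(f_k/k)_k$ proves Theorem \ref{sharp}(b). \qed

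\section{Further research}

At $\beta=1/2$ we do not know whether the Lipschitz estimate holds, or whether the logarithm in \eqref{rate} is needed. For $\beta>1/2$ the best H\"older exponent is also open. The examples of Section 8 are two-player games, and better estimates may hold with a single controller. Theorem \ref{stable} identifies the limit as a viscosity solution, but we have not proved a comparison principle for that equation. Nor have we treated position dependent waiting laws, or controls which must be held fixed throughout a wait.

\begin{thebibliography}{99}\small
\bibitem{Ba} V. Barbu, \emph{Nonlinear Differential Equations of Monotone Types in Banach Spaces}, Springer, 2010.
\bibitem{Ba2} V. Barbu, A class of boundary problems for second order abstract differential equations, J. Fac. Sci. Univ. Tokyo Sect. IA 19 (1972).
\bibitem{BS} G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal. 4 (1991).
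\bibitem{BC} M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, arXiv:1606.05300.
\bibitem{Br} H. Brezis, \'Equations d'\'evolution du second ordre associ\'ees \`a des op\'erateurs monotones, Israel J. Math. 12 (1972).
\bibitem{Bu} D. L. Burkholder, Distribution function inequalities for martingales, Ann. Probab. 1 (1973).
\bibitem{CG} F. Cipriani, G. Grillo, Hypercontractivity, Nash inequalities, and subordination for classes of nonlinear semigroups, arXiv:0704.3527.
\bibitem{FS} W. H. Fleming, H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.
\bibitem{GS} M. K. Ghosh, S. Saha, Optimal control of Markov processes with age-dependent transition rates, arXiv:1409.4028.
\bibitem{GN} Y. Giga, T. Namba, Well-posedness of Hamilton--Jacobi equations with Caputo's time fractional derivative, Comm. Partial Differential Equations 42 (2017).
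\bibitem{HHL} D. Hauer, Y. He, D. Liu, Fractional powers of monotone operators in Hilbert spaces, arXiv:1805.00134.
\bibitem{IL} H. Ishii, P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, J. Differential Equations 83 (1990).
\bibitem{Ka} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.
\bibitem{KV} V. Kolokoltsov, M. Veretennikova, Controlled continuous time random walks and fractional Hamilton Jacobi Bellman equations, arXiv:1203.6333.
\bibitem{KV2} V. Kolokoltsov, M. Veretennikova, Well-posedness and regularity of the Cauchy problem for nonlinear fractional in time and space equations, arXiv:1402.6735.
\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields 117 (2000).
\bibitem{Li} T. Lindvall, On coupling of renewal processes with use of failure rates, Stochastic Process. Appl. 22 (1986).
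\bibitem{PR} E. I. Poffald, S. Reich, An incomplete Cauchy problem, J. Math. Anal. Appl. 113 (1986).
\bibitem{SM} I. M. Sokolov, R. Metzler, Towards deterministic equations for L\'evy walks: the fractional material derivative, arXiv:cond-mat/0210373.
\bibitem{TY} E. Topp, M. Yangari, Existence and uniqueness for parabolic problems with Caputo time derivative, J. Differential Equations 262 (2017).
\bibitem{Vi} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\bibitem{Yo} K. Yosida, Fractional powers of infinitesimal generators and the analyticity of the semi-groups generated by them, Proc. Japan Acad. 36 (1960).
\bibitem{ZC} S. Zhang, Z.-Q. Chen, Dynamic programming principle and viscosity solutions of Hamilton--Jacobi--Bellman equations for sub-diffusions, arXiv:2612.47124.
\end{thebibliography}

\end{document}
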